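# An exact spectral analysis of the sandwich version of Jovanovski and Madras's Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Hobert and Khare noted that Jovanovski and Madras's univariate Gibbs sampler has no obvious eigen-solution when the observation $z_0$ differs from the prior rate $z_4$. We show that one extra gamma draw per iteration (the Haar PX-DA step) gives a chain that can be diagonalized for all positive shapes and all $z_0\neq z_4$. Its eigenfunctions are Heun functions, and its eigenvalues are an explicit function of the Heun eigenvalues. Every nontrivial eigenvalue increases strictly as $z_4/z_0$ moves away from 1. For the original sampler, which we do not diagonalize, we obtain two-sided bounds on the $L^2$ convergence rate and show that this rate is also monotone.

## 1. Introduction

Let $a_1,\dots,a_4,z_0,z_4$ be positive constants, and put
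$$\alpha=a_1+a_2,\quad \beta=a_2+a_3,\quad \gamma=a_3+a_4,\quad \delta=a_1+a_4,\quad s=\alpha+\gamma=\beta+\delta .$$
The hierarchical gamma model studied in [6] and [8] has a posterior density on $(0,\infty)^3$ proportional to
$$w^{\alpha-1}x^{\beta-1}y^{\gamma-1}e^{-z_0w-wx-xy-yz_4}.\tag{1.1}$$
Write $G_a$ for a Gamma$(a,1)$ variable, drawn independently at each use. The Gibbs sampler of Jovanovski and Madras [8] moves from $X_n$ to $X_{n+1}$ by
$$W=\frac{G_\alpha}{z_0+X_n},\qquad Y=\frac{G_\gamma}{z_4+X_n},\qquad X_{n+1}=\frac{G_\beta}{W+Y}.\tag{1.2}$$
We denote its Markov operator by $P_G$. The invariant law $\Pi_G$ has density
$$\pi_G(x)\propto x^{\beta-1}(x+z_0)^{-\alpha}(x+z_4)^{-\gamma}.$$

Hobert and Khare [6] bounded the distance to stationarity of this chain by a coupling argument. Their running example has $a_i=i$, $z_0=1$, $z_4=2$ and $X_0=1$. There their total variation bound decays like $(5/6)^n$ and falls below $10^{-5}$ after 82 steps. In their Remark 3.2 they find an affine eigenfunction when $z_0=z_4$ and $\delta>1$, and they observe that no eigen-solution is apparent when $z_0\ne z_4$.

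Their contraction constant depends on $z_0$ and $z_4$ only through $z_4/z_0$. This reflects a scale symmetry that the sampler does not use. We ask: *does using the symmetry produce an exact eigen-solution for $z_0\ne z_4$, and how does the spectrum then depend on $z_4/z_0$?*

The standard way to use a scale symmetry is the Haar PX-DA, or sandwich, step [7, 10, 11]. Here it multiplies $(W,Y)$ by $G_\delta/(z_0W+z_4Y)$ before $X_{n+1}$ is drawn. With $W$ and $Y$ as in (1.2), the *sandwich chain* is
$$X_{n+1}=\frac{G_\beta}{G_\delta}\,Z,\qquad Z=\frac{z_0W+z_4Y}{W+Y}.\tag{1.3}$$
Its operator $P_S$ also preserves $\pi_G$. If $z_0=z_4$, it produces independent draws. Interchanging $(z_0,\alpha)$ with $(z_4,\gamma)$ changes neither chain, so we assume throughout that $z_0<z_4$.

We diagonalize $P_S$ for all positive shapes (Theorem 3.1). The eigenvalue formula shows that the sandwich chain is a diffusion observed at the times of an independent renewal process. We then prove that *every* nontrivial eigenvalue is strictly increasing in $z_4/z_0$ (Theorem 3.3). Sometimes the spectrum is elementary: if all $a_i=1/4$ and $z_4=2z_0$, the eigenvalues are
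$$1/\cosh^2(\pi j),\qquad j=0,1,2,\dots$$

In the example of [6], five steps of the sandwich chain give total variation distance below $10^{-5}$ from any starting point. Our results also place the $L^2$ rate of the original chain between $0.555$ and $0.569$ in that example. The value proved in [6] is $5/6$, and the value estimated there by simulation is $0.62$.

The two-component Gibbs samplers diagonalized by Diaconis, Khare and Saloff-Coste [4] have polynomial eigenfunctions, and ours does not. Connections between polynomial eigenfunctions and time-changed diffusions appear in [5]. Our route is the commuting-operator method of Slepian and Pollak [14].

Its first step is known in substance. Euler's integral transform maps solutions of one Heun equation to solutions of another [9; 15, Proposition 1.2], and Ruijsenaars [13] studied a Hilbert–Schmidt operator whose singular functions are Heun functions. Finding the eigenvalue of an integral equation by evaluating it at a special point is also a classical device. To our knowledge, the new contributions are the link to the sampler, the eigenvalue formula with the ordering and time change that it implies, and the monotonicity theorem.

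Two limitations should be kept in mind. We do not diagonalize $P_G$ itself. Also, the Heun eigenvalues in our formula have no closed form in general, although they are the eigenvalues of an explicit tridiagonal matrix.

Section 2 contains the facts about Heun operators that we need, including the inequality behind the monotonicity theorem. Section 3 applies them to the sandwich chain, and Section 4 returns to the original chain.

## 2. A family of Heun operators

Fix $\kappa\in(0,1)$ and a vector $\theta=(A,B,C,D)$ of positive numbers with $A+C=B+D$. On $(0,1/\kappa)$, let
$$p(y)=y(1-y)(1-\kappa y),\qquad \omega(y)\propto y^{A-1}|1-y|^{C-1}(1-\kappa y)^{-D},$$
with $\omega$ normalized to be a probability density on $(0,1)$. Define
$$H_\theta h=\omega^{-1}(\omega p\,h')'.$$
This operator has polynomial coefficients, and $H_\theta h=-\mu h$ is a Heun equation with finite singular points $0$, $1$ and $1/\kappa$. Direct calculation gives
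$$H_\theta\,y^n=n(n-1+A)\,y^{n-1}-d_n\,y^n+\kappa n(n+B)\,y^{n+1},\tag{2.1}$$
where
$$d_n=n\big[(1+\kappa)n+B-1+(1-\kappa)D+\kappa A\big].$$
By an *eigenfunction* we mean a nonzero real solution of $H_\theta h=-\mu h$ that is analytic on $[0,1]$, endpoints included. Since $\omega p$ vanishes at 0 and 1, $H_\theta$ is symmetric on $C^\infty[0,1]\subset L^2(\omega)$.

**Lemma 2.1.** — *The space $L^2(\omega)$ has an orthonormal basis of eigenfunctions $h_0=1,h_1,h_2,\dots$, with $0=\mu_0<\mu_1<\mu_2<\cdots$. Every eigenfunction is a multiple of some $h_j$. Moreover $h_j(1)\neq0$, and the Taylor series of $h_j$ at $0$ converges for $|y|<1/\kappa$.*

*Proof.* — On $C^\infty[0,1]$, the forms $\int_0^1p\,(h')^2\omega$ and $\int_0^1h^2\omega$ are within constant factors of the corresponding forms with $\kappa=0$. The latter are diagonalized by Jacobi polynomials, with eigenvalues $n(n+A+C-1)\to\infty$. Hence the first form is closable, and its domain embeds compactly in $L^2(\omega)$. So there is an orthonormal basis of functions $h$ satisfying
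$$\int_0^1p\,h'\phi'\omega=\mu\int_0^1h\phi\,\omega\qquad\text{for all }\phi\in C^\infty[0,1].$$
Each solves the differential equation on $(0,1)$. Test functions that are constant near the endpoints show that $\omega ph'\to0$ at both ends.

The Frobenius exponents at 0 are $0$ and $1-A$. The analytic solutions form a one-dimensional space, and the nonzero ones do not vanish at 0. For any other solution, the Wronskian identity shows that $\omega ph'$ has a nonzero limit. Thus $h$ is analytic at 0, and the eigenvalues are simple. The same argument applies at 1. By symmetry of $H_\theta$ and completeness, there are no further eigenfunctions.

Finally, the only possible singularity of the Taylor series in $|y|<1/\kappa$ is $y=1$, where $h_j$ is analytic. □

Our eigenvalue formula involves the adjacent interval $(1,1/\kappa)$. On it, define
$$Vh(y)=\int_1^y\frac{1}{\omega(t)|p(t)|}\int_1^t h(u)\,\omega(u)\,du\,dt,$$
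and set
$$\Phi_\theta(\mu)=\sum_{n\ge0}\mu^n\,(V^n1)(1/\kappa).\tag{2.2}$$

**Lemma 2.2.** — *The function $\Phi_\theta$ is entire, with positive Taylor coefficients and $\Phi_\theta(0)=1$. For every $j$,*
$$\lim_{y\uparrow1/\kappa}h_j(y)=\Phi_\theta(\mu_j)\,h_j(1).$$
*There is a positive random variable $\tau_\theta$ such that $Ee^{-\mu\tau_\theta}=1/\Phi_\theta(\mu)$ for $\mu\ge0$.*

*Proof.* — We have $1/(\omega|p|)\asymp(t-1)^{-C}(1-\kappa t)^{D-1}$. The integral $\int_1^t\omega$ is $O((t-1)^C)$ near 1, and it is $O((1-\kappa t)^{1-D}+|\log(1-\kappa t)|)$ near $1/\kappa$. Hence $(V1)(1/\kappa)<\infty$. Induction gives $V^n1\le(V1)^n/n!$, so $\Phi_\theta$ is entire.

On $(1,1/\kappa)$ the differential equation reads $(\omega|p|h_j')'=\mu_j\omega h_j$, and $\omega|p|h_j'$ vanishes at 1. Therefore $h_j=h_j(1)+\mu_jVh_j$, and iteration gives the limit.

Now take the diffusion with generator $-H_\theta$ on $(1,1/\kappa)$, started at 1 and reflected there if 1 is accessible. Let $\tau_\theta$ be its hitting time of $1/\kappa$. The Laplace transform of an upward hitting time is the ratio of the values, at the start and at the target, of the increasing fundamental solution [3, Part I, II.10]. That solution is $\sum_n\mu^nV^n1$. □

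The next inequality is the main analytic result. Its integrand changes sign, and it holds for all $j\geq 1$, however much $h_j$ oscillates.

**Theorem 2.3.** — *For every $j\ge1$,*
$$\int_0^1h_j\,h_j'\,\omega>0 .$$

*Proof.* — Write $\mu=\mu_j>0$, $h_j=\sum_{n\geq0} c_ny^n$ and $m_n=\int_0^1y^nh_j\,\omega$. The $c_n$ decay geometrically, $|m_n|\le1$, and $m_0=0$. By (2.1) and the symmetry of $H_\theta$, for $n\ge1$,
$$(n+1)(n+A)\,c_{n+1}+\kappa(n-1)(n-1+B)\,c_{n-1}=(d_n-\mu)\,c_n,$$
$$\kappa n(n+B)\,m_{n+1}+n(n-1+A)\,m_{n-1}=(d_n-\mu)\,m_n.$$
Since $h_j$ is not constant, $c_1\ne0$. Define
$$w_1=\frac{m_1}{c_1},\qquad w_{n+1}=\frac{(n+1)(n+A)}{\kappa n(n+B)}\,w_n .$$
The two recurrences give $m_n=w_nc_n$ for all $n\ge1$. Then $1=\sum c_nm_n=\sum_{n\ge1}w_nc_n^2$, so every $w_n$ is positive.

Put
$$v_n=\sqrt{w_n}\,c_n,\qquad J_n=\sqrt{\kappa\,n(n+1)(n+A)(n+B)},$$
with $v_0=J_0=0$. The numbers $v_n^2=c_nm_n$ decay geometrically, so all the series below converge absolutely. The recurrence becomes
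$$J_{n-1}v_{n-1}+J_nv_{n+1}=(d_n-\mu)\,v_n,\qquad n\ge1.\tag{2.3}$$
With $e_n=J_nv_nv_{n+1}$, the integral in question is
$$\int_0^1h_jh_j'\,\omega=\sum_{n\ge1}(n+1)c_{n+1}m_n=\sum_{n\ge1}\frac{e_n}{n+A}.\tag{2.4}$$

We evaluate this sum by a discrete virial identity. Let $(\xi_n)_{n\geq1}$ be a bounded positive sequence, and set
$$\Omega_n=\xi_n(d_n-\mu),\qquad \Theta_n=\xi_n\xi_{n+1}J_n^2,\qquad\Theta_0=0 .$$
Multiplying (2.3) by $\xi_n(J_{n-1}v_{n-1}-J_nv_{n+1})$ gives
$$\xi_n\big(J_{n-1}^2v_{n-1}^2-J_n^2v_{n+1}^2\big)=\Omega_n(e_{n-1}-e_n).$$
Summing over $n\ge1$, we obtain
$$\sum_{n\ge1}\frac{\Theta_n-\Theta_{n-1}}{\xi_n}\,v_n^2=\sum_{n\ge1}(\Omega_{n+1}-\Omega_n)\,e_n.\tag{2.5}$$
It suffices to choose $\xi$ so that $\Omega_{n+1}-\Omega_n=1/(n+A)$ and $\Theta_n$ is strictly increasing.

Because $\mu>0$, we can factor
$$d_n-\mu=(1+\kappa)(n-n_*)(n+\ell),\qquad n_*,\ell>0 .$$
Comparing linear coefficients shows that $(1+\kappa)(\ell-n_*)>B-1$. Hence $2\ell+1>B$. Take
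$$\xi_n=\frac{\eta_n}{(1+\kappa)(n+\ell)},\qquad \eta_n=\sum_{i\ge0}\frac1{(i+n+A)(i+n_*+A)} .$$
Then $\Omega_n=(n-n_*)\eta_n=\psi(n+A)-\psi(n_*+A)$, where $\psi$ is the digamma function. So $\Omega_n$ has the required increments. Moreover,
$$\Theta_n=\frac{\kappa}{(1+\kappa)^2}\cdot(n+A)\eta_n\cdot(n+1)\eta_{n+1}\cdot\frac{n(n+B)}{(n+\ell)(n+\ell+1)} .$$
The factors $(n+A)\eta_n$ and $(n+1)\eta_{n+1}$ are increasing in $n$, term by term. The reciprocal of the last factor equals
$$1+\frac{2\ell+1-B}{n+B}+\frac{\ell(\ell+1)}{n(n+B)},$$
which is strictly decreasing. Thus $\Theta_n$ is strictly increasing, and (2.4) and (2.5) give the result. □

*Remark 2.4.* — The numbers $\mu_1,\mu_2,\dots$ are exactly the real $\mu$ for which (2.3) has a nonzero square-summable solution. In other words, they are the eigenvalues of the tridiagonal matrix with diagonal $d_n$ and off-diagonal $-J_n$.

One direction was shown above. Conversely, for such a solution, Poincaré's theorem on recurrences gives $v_{n+1}/v_n\to\sqrt\kappa$, because the other characteristic root is $1/\sqrt\kappa>1$. Take $w_1=1$ and $c_n=v_n/\sqrt{w_n}$. Then $h=\sum_{n\ge1}c_ny^n$ converges for $|y|<1/\kappa$ and satisfies $H_\theta h+\mu h=Ac_1\ne0$. Integration against $\omega$ shows that $\mu\ne0$, and $h-Ac_1/\mu$ is an eigenfunction.

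## 3. Analysis of the sandwich chain

Let $(W,X,Y)$ have density (1.1), let $U=W+Y$, and define $Z$ as in (1.3). The density of $(X,Z,U)$ is proportional to
$$x^{\beta-1}(z-z_0)^{\gamma-1}(z_4-z)^{\alpha-1}u^{s-1}e^{-u(x+z)},\qquad z_0<z<z_4 .\tag{3.1}$$
Hence $(X,Z)$ has density proportional to
$$x^{\beta-1}(z-z_0)^{\gamma-1}(z_4-z)^{\alpha-1}(x+z)^{-s},\tag{3.2}$$
with marginals $\pi_G$ and
$$\nu(z)\propto z^{-\delta}(z-z_0)^{\gamma-1}(z_4-z)^{\alpha-1}.$$
Given $Z=z$, the variable $X$ is distributed as $zQ$, where $Q=G_\beta/G_\delta$. Given $X=x$, the variable $Z$ is distributed as
$$Z(x)=\frac{z_0G_\alpha(x+z_4)+z_4G_\gamma(x+z_0)}{G_\alpha(x+z_4)+G_\gamma(x+z_0)},$$
with the same two gamma variables in the numerator and denominator.

So (1.3) is the two-component Gibbs sampler for (3.2). That is, $P_S=R^*R$, where
$$Rf(z)=Ef(zQ),\qquad R^*g(x)=Eg(Z(x)),$$
and $R^*$ is the adjoint of $R:L^2(\pi_G)\to L^2(\nu)$. The ratio of (3.2) to $\pi_G(x)\nu(z)$ is a multiple of
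$$z^\delta(x+z_0)^\alpha(x+z_4)^\gamma(x+z)^{-s},$$
which is bounded. Thus $R$ is Hilbert–Schmidt and $P_S$ is trace class.

Define two differential operators by
$$Lf=\frac{\big(\pi_G\,x(x+z_0)(x+z_4)f'\big)'}{z_4\,\pi_G},\qquad Mg=\frac{\big(\nu\,z(z-z_0)(z_4-z)g'\big)'}{z_4\,\nu},$$
and put $\kappa=1-z_0/z_4$. Each substitution in the following table takes $\pi_G$ or $\nu$ to the density $\omega$ of Section 2. It also takes the leading coefficient of the operator to $p(y)$, and so takes the operator to $H_\theta$.

| operator | substitution | $\theta$ | $dx/dy$ or $dz/dy$ |
|---|---|---|---|
| $L$ | $y=z_4/(x+z_4)$ | $(\delta,\gamma,\beta,\alpha)$ | $-(x+z_4)^2/z_4$ |
| $L$ | $y=x/(x+z_0)$ | $(\beta,\alpha,\delta,\gamma)$ | $(x+z_0)^2/z_0$ |
| $M$ | $y=(z_4-z)/(z_4-z_0)$ | $(\alpha,\beta,\gamma,\delta)$ | $-(z_4-z_0)$ |
| $M$ | $y=(1-z_0/z)/\kappa$ | $(\gamma,\delta,\alpha,\beta)$ | $\kappa z^2/z_0$ |

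From now on, $\theta=(\alpha,\beta,\gamma,\delta)$ and $\bar\theta=(\delta,\gamma,\beta,\alpha)$.

**Theorem 3.1.** — *Let the $a_i$ be positive and let $z_0<z_4$. Let $h_j$ and $\mu_j$ be the eigenfunctions and eigenvalues of $H_{\bar\theta}$ given by Lemma 2.1. Then the functions*
$$f_j(x)=h_j\Big(\frac{z_4}{x+z_4}\Big),\qquad j\ge0,$$
*form an orthonormal basis of $L^2(\pi_G)$, and $P_Sf_j=\lambda_jf_j$, where*
$$\lambda_j=\frac1{\Phi_\theta(\mu_j)\,\Phi_{\bar\theta}(\mu_j)} .\tag{3.3}$$
*In particular, $1=\lambda_0>\lambda_1>\lambda_2>\cdots>0$. Moreover, $P_S=E\,e^{\tau L}$, where $\tau$ is the sum of independent copies of $\tau_\theta$ and $\tau_{\bar\theta}$, and $e^{tL}$ is the diffusion semigroup with $e^{tL}f_j=e^{-t\mu_j}f_j$.*

*Proof.* — The basis property follows from the first row of the table. Fix $j$, and write $f=f_j$, $\mu=\mu_j$ and $g=Rf$. The function $g$ is defined and analytic for all $z>0$, as its integral representation with kernel $z^\delta x^{\beta-1}(x+z)^{-s}$ shows.

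We first prove that $Mg=-\mu g$ on $(0,\infty)$. Let $\mathcal D$ denote $x\,d/dx$ or $z\,d/dz$, and put
$$\Lambda=(z_0+z_4)\,\mathcal D(\mathcal D+\beta)-(\alpha z_4+\gamma z_0)\,\mathcal D .$$
Expanding the definitions and using $\alpha+\gamma=\beta+\delta$ gives
$$z_4L=x\,\mathcal D(\mathcal D+1-\delta)+\Lambda+z_0z_4\,x^{-1}\mathcal D(\mathcal D+\beta-1),$$
$$z_4M=-z\,\mathcal D(\mathcal D+\beta)+\Lambda+z_0z_4\,z^{-1}\mathcal D(\delta-\mathcal D).$$
Since $R$ is an average of dilations, it commutes with $\mathcal D$, and hence with $\Lambda$.

Suppose that $\phi$ and $\mathcal D\phi$ are $O(1/(1+x))$. The derivative of $x^\beta(x+z)^{1-s}\phi(x)$ then integrates to zero over $(0,\infty)$. This says that
$$R\big[x(\mathcal D+1-\delta)\phi\big]=-z\,R\big[(\mathcal D+\beta)\phi\big].$$
The choice $\phi=\mathcal Df$ matches the first terms of $L$ and $M$. The choice $\phi=x^{-1}\mathcal Df$ matches their third terms. Therefore $Mg=RLf=-\mu g$.

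By bounded convergence, $g(0+)=f(0)=h_j(1)\ne0$. So $g$ is an eigenfunction of $H_\theta$ in the variable of the third row. The functions $Rf_j$ belong to distinct eigenvalues, so they are orthogonal in $L^2(\nu)$. Thus $\langle P_Sf_i,f_j\rangle=\langle Rf_i,Rf_j\rangle=0$ for $i\ne j$, and $R^*g=\lambda f$ for some number $\lambda$.

To find $\lambda$, we go outside the state space. In the third row of the table, $z=z_0$ and $z=0$ correspond to $y=1$ and $y=1/\kappa$. Lemma 2.2 therefore gives
$$f(0)=g(0+)=\Phi_\theta(\mu)\,g(z_0).\tag{3.4}$$
The formula for $Z(x)$ makes sense for all $x>-z_0$. On that range, $Z(x)$ has density proportional to
$$(z-z_0)^{\gamma-1}(z_4-z)^{\alpha-1}(x+z)^{-s},$$
so $R^*g$ is analytic on $(-z_0,\infty)$. By Lemma 2.1, so is $f$. Hence $R^*g=\lambda f$ on this whole interval.

As $x\downarrow-z_0$, we have $Z(x)\to z_0$ and $z_4/(x+z_4)\uparrow1/\kappa$. A second application of Lemma 2.2 yields
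$$g(z_0)=\lambda\,\Phi_{\bar\theta}(\mu)\,f(0).\tag{3.5}$$
Since $f(0)\ne0$, equations (3.4) and (3.5) prove (3.3). The remaining assertions follow because $\Phi_\theta\Phi_{\bar\theta}$ is strictly increasing on $[0,\infty)$ and its reciprocal is the Laplace transform of $\tau$. □

**Corollary 3.2.** — *Suppose that $\alpha=\beta=\gamma=\delta=1/2$, as happens when all $a_i=1/4$. Let $\mathsf K=\int_0^{\pi/2}(1-\kappa\sin^2\varphi)^{-1/2}d\varphi$, and let $\mathsf K'$ be the same integral with $1-\kappa$ in place of $\kappa$. Then*
$$\lambda_j=\frac1{\cosh^2(\pi j\,\mathsf K'/\mathsf K)} .$$

*Proof.* — Here $\omega\propto|p|^{-1/2}$. In the variable $u=\int_0^yp^{-1/2}\in[0,2\mathsf K]$, the operator is $d^2/du^2$, and its eigenfunctions are $\cos(\pi ju/2\mathsf K)$. So $\mu_j=(\pi j/2\mathsf K)^2$. In the variable $\int_1^y|p|^{-1/2}\in[0,2\mathsf K']$, the operator $V$ is double integration. So $\Phi_\theta(\mu)=\Phi_{\bar\theta}(\mu)=\cosh(2\mathsf K'\sqrt\mu)$. □

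When $z_4=2z_0$ we have $\mathsf K=\mathsf K'$, which gives the formula in the Introduction.

By (3.3), the eigenvalues depend on $z_0$ and $z_4$ only through their ratio. We now determine the direction of this dependence.

**Theorem 3.3.** — *For all positive $a_i$ and every $j\ge1$, the eigenvalue $\lambda_j$ is a strictly increasing function of $z_4/z_0\in(1,\infty)$.*

*Proof.* — Replace $(z_0,z_4)$ by $(z_0+t,z_4+t)$, where $|t|\le z_0/2$. Denote the resulting operator, invariant density and $j$th eigenpair by $P_t$, $\pi_t$ and $(\lambda(t),f_t)$. The ratio $(z_4+t)/(z_0+t)$ decreases in $t$, so it suffices to show that $\lambda'(0)<0$. Write $f=f_j$, $\lambda=\lambda_j$ and $g=Rf$.

The operator $R$ does not depend on $t$, while $Z(x)$ becomes $t+Z(x+t)$. Hence
$$P_tf(x)=E\,g\big(t+Z(x+t)\big).$$
The arithmetic–geometric mean inequality gives
$$0\le Z'(x)\le\frac{(z_4-z_0)^2}{4(x+z_0)(x+z_4)} .$$
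Therefore, pointwise and boundedly on $(0,\infty)$,
$$\frac{P_tf-P_0f}{t}\longrightarrow R^*(g')+(R^*g)'=R^*(g')+\lambda f' .$$

The density of $(X,Z-t)$ and its two marginals are continuous in $t$, and they stay within constant factors of their values at $t=0$. By dominated convergence, the joint density divided by the square root of the product of the marginals is continuous in $t$ in Hilbert–Schmidt norm. The eigenvalues are simple, so we can choose signs such that $f_t\sqrt{\pi_t}\to f\sqrt{\pi_G}$ in $L^2(dx)$. Then $f_t\pi_t\to f\pi_G$ in $L^1(dx)$.

Self-adjointness of $P_t$ gives
$$(\lambda(t)-\lambda)\int f_tf\,\pi_t=\int f_t\,(P_tf-P_0f)\,\pi_t .$$
Divide by $t$ and let $t\to0$. With the notation
$$\mathcal I(q)=\lambda\int q\,ff'\pi_G,\qquad \mathcal J(q)=\int q\,gg'\nu,$$
we obtain
$$\lambda'(0)=\mathcal I(1)+\mathcal J(1).\tag{3.6}$$

The pair $(z_0z_4/X,\,z_0z_4/Z)$ again has density (3.2), with the interchanges $\alpha\leftrightarrow\gamma$ and $\beta\leftrightarrow\delta$. The same is true for each $t$, so the interchanged model has the same function $\lambda(t)$. At $t=0$, the functions corresponding to $f$ and $g$ are $f(z_0z_4/x)$ and $g(z_0z_4/z)$. Applying (3.6) to this model gives
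$$z_0z_4\,\lambda'(0)=-\mathcal I(x^2)-\mathcal J(z^2).$$
Together with (3.6), this yields
$$2z_0z_4\,\lambda'(0)=-\mathcal I(x^2-z_0z_4)-\mathcal J(z^2-z_0z_4).\tag{3.7}$$

Now apply Theorem 2.3 once in each row of the table. The four conclusions are
$$\mathcal I\big((x+z_4)^2\big)<0,\qquad \mathcal I\big((x+z_0)^2\big)>0,\qquad \mathcal J(1)<0,\qquad\mathcal J(z^2)>0 .$$
The last two give $\mathcal J(z^2-z_0z_4)>0$. The first two give $\mathcal I(x^2-z_0z_4)>0$, because
$$(z_4-z_0)(x^2-z_0z_4)=z_4(x+z_0)^2-z_0(x+z_4)^2 .$$
By (3.7), $\lambda'(0)<0$. □

There is also a closed-form bound that is uniform in the starting point. The contraction coefficient in it is Birkhoff's [2].

**Proposition 3.4.** — *Let $r=(\sqrt{z_4}-\sqrt{z_0})/(\sqrt{z_4}+\sqrt{z_0})$. For all positive $a_i$, we have $\lambda_1\le r^2$ and, for $n\ge1$,*
$$\sup_{x>0}\|P_S^n(x,\cdot)-\Pi_G\|_{\rm TV}\le\sqrt{\frac{\beta\delta}{2\pi s}}\;\log\Big(\frac{z_4}{z_0}\Big)\,r^{2(n-1)} .$$

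*Proof.* — In logarithmic coordinates, the maps $x\mapsto(x+z_4)/(x+z_0)$ and $v\mapsto(z_0v+z_4)/(v+1)$ are both $r$-Lipschitz. Multiplication by a constant is an isometry.

Run two copies of (1.3) with common gamma variables, one started at $x$ and the other stationary. Their first values of $\log Z$ differ by at most $\log(z_4/z_0)$. Hence their $n$th values differ by at most $r^{2(n-1)}\log(z_4/z_0)$.

The density of $\log Q$ is unimodal, with maximum
$$\frac{\beta^\beta\delta^\delta\,\Gamma(s)}{s^s\,\Gamma(\beta)\Gamma(\delta)}\le\sqrt{\frac{\beta\delta}{2\pi s}} .$$
The inequality holds because the remainder in Stirling's formula is positive and decreasing. The total variation distance between two translates of a unimodal density is at most its maximum times the shift. This proves the bound. Applying it to the bounded eigenfunction $f_1$ gives $\lambda_1\le r^2$. □

In the example of [6], $r=3-2\sqrt2$, and the bound is at most $0.44\,(0.03)^{n-1}$. This is below $10^{-5}$ when $n=5$. A numerical evaluation of (2.3) and (3.3), which is not used in any of our bounds, gives $\mu_1\approx7.15$ and $\lambda_1\approx0.02$.

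## 4. A comparison to the original chain

Let $\rho_G$ be the norm of $P_G$ on the mean-zero functions in $L^2(\pi_G)$. For fixed $x$, the transition density of (1.2) is at most a constant times $(x')^{\beta-1}(x'+z_0)^{-s-\beta}$, so its ratio to $\pi_G(x')$ is bounded. The total variation distance from any starting point is therefore $O(\rho_G^n)$. Put
$$q=\min\{1,\delta/2\},\qquad \rho_*=\frac{\Gamma(\beta+q)\,\Gamma(s-q)}{\Gamma(\beta)\,\Gamma(s)} .$$
Strict log-convexity of $\Gamma$ gives $\rho_*<1$. If $\delta\ge2$, then $\rho_*=\beta/(s-1)$, the eigenvalue in Remark 3.2 of [6].

**Proposition 4.1.** — *For all positive $a_i$ and $z_0<z_4$,*
$$\max\{\rho_*,\lambda_1\}\le\rho_G\le\rho_*+(1-\rho_*)\lambda_1 .$$
*Moreover, $\rho_G$ is a nondecreasing function of $z_4/z_0\in(1,\infty)$.*

The upper bound uses the Dirichlet form decomposition for hybrid samplers of Andrieu, Lee and Vihola [1]; see also [12, Proposition 7]. The point here is that, conditionally on $Z$, the chain reduces to the case $z_0=z_4$.

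*Proof.* — We use the following fact twice. Suppose that a positive self-adjoint Markov operator has lag-$n$ autocovariance $O(\rho^n)$ for each function in a set whose span, together with the constants, is dense. Then its norm on mean-zero functions is at most $\rho$. Indeed, the spectral measure of each such function, after centering, is carried by $[0,\rho]$.

The Dirichlet forms of the two chains are
$$\mathcal E_G(f)=E\operatorname{Var}(f(X)\mid Z,U),\qquad \mathcal E_S(f)=E\operatorname{Var}(f(X)\mid Z).$$
Hence $\mathcal E_G\le\mathcal E_S$, and so $\rho_G\ge\lambda_1$.

By (3.1), the Gibbs sampler for $(X,U)$ given $Z=z$ has $X$-chain
$$X_{n+1}=(z+X_n)\,G_\beta/G_s .$$
Two copies with common gamma variables satisfy $E|X_n-X_n'|^q=\rho_*^n\,E|X_0-X_0'|^q$. The invariant law, that of $zQ$, has a finite $q$th moment because $q<\delta$. So bounded $q$-Hölder functions have autocovariance $O(\rho_*^n)$, and this conditional chain has spectral gap at least $1-\rho_*$. Averaging over $Z$ gives
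$$\mathcal E_G(f)\ge(1-\rho_*)\,\mathcal E_S(f)\ge(1-\rho_*)(1-\lambda_1)\operatorname{Var}f,$$
which is the upper bound.

Next we show that $\rho_G\ge\rho_*$. If $\delta>2$, the function $f(x)=x$ is square integrable. After centering, it is an eigenfunction of each conditional chain, with eigenvalue $\rho_*$. So
$$\mathcal E_G(f)=(1-\rho_*)\,\mathcal E_S(f)\le(1-\rho_*)\operatorname{Var}f .$$
If $\delta\le2$, take $f(x)=x^b$ with $b\uparrow\delta/2$. Given $(Z,U)$, the variable $X$ is distributed as $G_\beta/U$, and so
$$\frac{\langle f,P_Gf\rangle}{\langle f,f\rangle}=\frac{\Gamma(\beta+b)^2}{\Gamma(\beta)\Gamma(\beta+2b)}\longrightarrow\rho_* .$$
Along this limit $\langle f,f\rangle\to\infty$, while the mean of $f$ stays bounded. Centering $f$ therefore does not change the limit.

Finally, consider monotonicity. By scaling, $\rho_G$ depends on $z_0$ and $z_4$ only through their ratio. One step of (1.2) is $X_{n+1}=F(X_n)$ for a random increasing concave function $F$. Adding $t>0$ to both $z_0$ and $z_4$ replaces $F$ by $F(\cdot+t)$. Let $F_n^t$ be the resulting $n$-fold composition. Induction and the chain rule give
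$$F_n^t\ge F_n^0,\qquad 0\le(F_n^t)'\le(F_n^0)' .$$
For $\phi(x)=1-e^{-\epsilon x}$ with $\epsilon>0$, it follows that the increments of $E\phi(F_n^t(x))$ are nonnegative and no larger than those of $E\phi(F_n^0(x))$. Also, $\pi_t\le c\,\pi_G$ for some constant $c$.

Now use the identity
$$2\operatorname{Cov}\big(\phi(X),\chi(X)\big)=E\big[(\phi(X)-\phi(X'))(\chi(X)-\chi(X'))\big],$$
where $X'$ is an independent copy of $X$. It shows that the lag-$n$ autocovariance of $\phi$ in the shifted chain is at most $c^2$ times that in the unshifted chain. It is therefore $O(\rho_G^n)$. These functions $\phi$, together with the constants, span a dense subspace. So the shifted chain has rate at most $\rho_G$. As $t$ ranges over $(0,\infty)$, the ratio takes every value between 1 and $z_4/z_0$. □

In the example of [6], $\rho_*=5/9$, and Propositions 3.4 and 4.1 give
$$0.555<\frac59\le\rho_G\le\frac59+\frac49\,(3-2\sqrt2)^2<0.569 .$$
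Unlike the total variation bound in [6], Proposition 4.1 places no restriction on the shapes.
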